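# Ellipsoid Separation via GJK: The Exact Iteration Exponent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gilbert–Johnson–Keerthi algorithm (GJK) is the standard method for separating two convex bodies in low dimension. Its general guarantee is $O(\delta^{-2})$ iterations, where $\delta$ is the distance between the bodies. We show that in every fixed dimension $d\ge3$ its worst-case iteration count is $\delta^{-\alpha_d}$, up to logarithmic factors, where
$$\alpha_d=2-2(2/3)^{d-2}.$$
In three dimensions this is $\delta^{-2/3}$. The upper bound holds for all convex bodies, and the lower bound is attained by collections of balls. We also show that approximating the squared distance within $\varepsilon$ takes $\varepsilon^{-\alpha_d/2}$ iterations in the worst case, again up to logarithmic factors.

## 1 Introduction

Hough and Vavasis [9] recently bounded the time needed to separate two collections of ellipsoids in terms of the distance $\delta$ between their convex hulls. They approximate an infimal displacement vector with FISTA and obtain a separator of $j+l$ ellipsoids in $O(\sqrt{j+l}/\delta)$ iterations. Their benchmark is the $O(\delta^{-2})$ bound for the Triangle Algorithm [11], which, like Gilbert's algorithm [3], uses only support points.

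The support-point method used in collision detection is GJK [5,4,1], a corrective Frank–Wolfe method [16]. It inherits the $O(\delta^{-2})$ bound. Faster rates for corrective methods depend on further parameters, such as the pyramidal width of a polytope [15]. The usual lower bounds let the dimension grow with the number of iterations [10,6] or concern Frank–Wolfe without correction [8]. The exponential example for Wolfe's related method [2] also has growing dimension. In fixed dimension the ellipsoid method needs only $O(\log(1/\delta))$ support points [7]. We know of no published result that locates GJK between these two bounds, even in $\mathbb R^3$.

In this paper we determine its exponent in every dimension. We first prove an upper bound of $\delta^{-\alpha_d}$ times a power of $\log(1/\delta)$, where
$$\alpha_3=2/3,\qquad \alpha_4=10/9,\qquad \alpha_5=38/27,\qquad\ldots$$
We then construct collections of $O(\delta^{-2/3})$ balls on which GJK takes $\Omega(\delta^{-\alpha_d})$ iterations, in exact arithmetic and without ties. On these instances the bound of [9] is $O(\delta^{-4/3})$, so FISTA beats GJK by a power of $1/\delta$ already in $\mathbb R^5$.

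Throughout, implied constants depend only on the dimension. The notation $\tilde O$ also hides a power of a logarithm, whose exponent depends only on the dimension.

## 2 The Gilbert–Johnson–Keerthi algorithm

Let $K\subset\mathbb R^d$ be compact and convex, and let $\delta=\operatorname{dist}(0,K)$. GJK starts from $v_0\in K$ and $S_0=\{v_0\}$. Until $v_k$ is the point of $K$ nearest the origin, it computes
$$s_k\in\operatorname*{argmin}_{s\in K}v_k^Ts,\qquad v_{k+1}=\operatorname*{argmin}_{v\in\operatorname{conv}(S_k\cup\{s_k\})}\|v\|.$$
It then takes $S_{k+1}$ to be the smallest subset of $S_k\cup\{s_k\}$ whose convex hull contains $v_{k+1}$. For nonzero iterates, define
$$w_k=\frac{v_k}{\|v_k\|^2},\quad g_k=1-s_k^Tw_k,\quad \Delta_k=w_{k+1}-w_k,\quad \pi_k=\|w_{k+1}\|^2-\|w_k\|^2 .$$

**Lemma 1.** *Suppose $K$ lies in the unit ball. Then*

1. *$|S_k|\le d$, and $w_k=\sum_{s\in S_k}\mu_k(s)s$ with all $\mu_k(s)>0$;*
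2. *$s_k\in S_{k+1}$, $s_k^T\Delta_k=g_k$, and $s^T\Delta_k=0$ for every other $s\in S_{k+1}$;*
3. *$g_k^2\le\|\Delta_k\|^2\le w_{k+1}^T\Delta_k=\mu_{k+1}(s_k)g_k\le\pi_k$.*

*Proof.* Since $v_k$ is a positive convex combination of $S_k$, optimality gives $s^Tw_k=1$ on $S_k$. The point $s_k$ lies off this hyperplane, so by induction $S_k\cup\{s_k\}$ is affinely independent. This proves part 1. The norm of $v_k$ strictly decreases, so $s_k\in S_{k+1}$, and part 2 follows.

Optimality also gives $s^Tw_{k+1}\ge1$ on $S_k$, whence $w_k^T\Delta_k\ge0$. Part 3 follows from this, parts 1 and 2, and $\pi_k=(w_k+w_{k+1})^T\Delta_k$. ∎

## 3 Ellipsoid separation as a nearest point problem

Consider ellipsoids $C_i=c_i+A_i\mathbb B$ and $D_i=d_i+B_i\mathbb B$, where $\mathbb B$ is the unit ball. As in [9], we normalize the data by
$$\max_i\{\|c_i\|,\|A_i\|,\|d_i\|,\|B_i\|\}=1.\tag{A}$$
We apply GJK to
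$$K=\operatorname{conv}\Big(\bigcup_iC_i\Big)-\operatorname{conv}\Big(\bigcup_iD_i\Big)\subset4\mathbb B .$$
Then $\delta$ is the distance between the hulls. Support points have a closed form, since $c_i-A_iA_i^Tv/\|A_i^Tv\|$ minimizes $v^Ts$ over $C_i$. The iterate $v_k$ is normal to a strictly separating hyperplane exactly when $v_k^Ts_k>0$, that is, when $g_k<1$.

GJK commutes with scaling, so for the upper bound we may assume $K\subset\mathbb B$. We write $\gamma_m=(2/3)^{m-2}$, so that $\alpha_d=2(1-\gamma_d)$.

## 4 An iteration bound in fixed dimension

Our strategy is to show that a point which entered cheaply can carry a large multiplier only if the newer points also carry large multipliers. This gives an induction on the number of points that are allowed to change.

Step $k$ leads from time $k$ to time $k+1$. An *interval* is a set of consecutive times, and its *progress* is the sum of $\pi_k$ over its steps. A point that leaves $S_k$ and later returns counts as a new member.

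An interval is *$m$-free* if $d-m$ designated members stay throughout it. The other members are *free*, and $U_k$ is the sum of their multipliers. Every interval is $d$-free. For times $i\le k$ in an $m$-free interval,
$$\|w_k\|^2-\|w_i\|^2\le2w_k^T(w_k-w_i)=2\sum_{s\in S_k}\mu_k(s)(1-s^Tw_i)\le2U_kg_i.\tag{1}$$
This is an analogue of the estimate of Kitahara and Mizuno [13] for the simplex method.

Lemmas 2 and 3 and Proposition 4 use only Lemma 1, inequality (1), and $\|s\|\le1$. These relations survive two rescalings:

- **(S1)** divide all $w_k,\mu_k,g_k$ by some $G>0$;
- **(S2)** divide all $s,g_k$ by some $G\ge1$, and multiply all $\mu_k$ by $G$.

Until Theorem 5 we assume that $g_k\ge1$. Then $\pi_k\ge\|\Delta_k\|^2\ge1$, and Lemma 1 gives
$$|w_k^T\Delta_i|\le\pi_i+\|w_k-w_{i+1}\|\sqrt{\pi_i}.\tag{2}$$
Suppose $s\in S_k$ entered at step $i$, and the newer members of $S_k$ have total multiplier $M$. The older members are orthogonal to $\Delta_i$, so
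$$\mu_k(s)\le|w_k^T\Delta_i|+M\sqrt{\pi_i}.\tag{3}$$

**Lemma 2.** *Let $Y\ge1$ and $L=\log_2(2Y)$. An $m$-free interval with progress at most $Y$ splits into $O(L^2)$ intervals with the following property. Each is a single time or, after a rescaling (S2) that keeps $g_k\ge1$, has progress at most $V$ and $U_k\ge V$ throughout, for some $V\in[1,Y]$.*

*Proof.* Set the first time aside. At the others, $U_k\ge\mu_k(s_{k-1})\ge1$. Let $u_k$ be the least value of $U_i$ over the times $i\ge k$ of the interval. This is nondecreasing in $k$. The times with $u_k\ge Y$ form one piece, with $V=Y$.

Group the other times by the power of two $u$ with $u\le u_k<2u$. The last time $k^*$ of a group has $U_{k^*}=u_{k^*}<2u$. Set it aside, and group the earlier times $i$ by the number $V\in\{\frac14(\frac54)^j:j\ge0\}$ for which
$$4V\le\|w_{k^*}\|^2-\|w_i\|^2<5V.$$
Such a piece has progress less than $V$, so it is a single time if $V<1$. By (1), $g_i\ge V/u$ on it. Apply (S2) with $G=\max\{1,V/u\}$. ∎

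The next lemma shows that large multipliers prevent frequent replacement of the oldest point.

**Lemma 3.** *Let $p\ge2$ and $n,\Lambda\ge1$. Suppose a $p$-free interval has at most $n$ steps, each with $\pi_i\le\Lambda^2$, and $U_k\ge4^pn\Lambda^p$ throughout. Then its oldest free member changes at most $p+\log_2\Lambda$ times.*

*Proof.* After $p$ changes, every free member has entered within the interval. We consider only such times $k$. By (2), $|w_k^T\Delta_i|\le2n\Lambda^2$ for every step $i$ of the interval.

Let $M_q$ be the total multiplier of the $q$ newest free members, or of all of them if there are fewer. By (3), $M_q\le2n\Lambda^2+2\Lambda M_{q-1}$, with $M_0=0$. Hence $M_q\le4^qn\Lambda^{q+1}$.

Put $Z=4^{p-1}n\Lambda^p$. Since $M_{p-1}\le Z$ and $U_k\ge4Z$, there are exactly $p$ free members. The oldest, $s$, has multiplier at least $3Z$. The second oldest, $s'$, has multiplier at most $Z$.

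For a free member $u$, let $\kappa(u)=\max_i|u^T\Delta_i|$, taken over all steps of the interval. Then $1\le\kappa(u)\le\Lambda$. Expanding $w_k^T\Delta_i$ gives
$$3Z\kappa(s)\le Z\kappa(s')+\Lambda M_{p-2}+2n\Lambda^2\le Z\kappa(s')+Z,$$
so $\kappa(s')\ge2\kappa(s)$.

The number of free members is constant, so exactly one leaves at each step. When $s$ leaves, $s'$ therefore becomes the oldest. Each further change thus doubles $\kappa$. ∎

**Proposition 4.** *An $m$-free interval with progress at most $Y$, where $Y\ge1$, contains $O(L^2)$ times if $m=1$, and $\tilde O(Y^{1-\gamma_m})$ times if $m\ge2$.*

*Proof.* It suffices to treat one piece from Lemma 2. If $m=1$, each step has $\pi_k\ge\mu_{k+1}(s_k)=U_{k+1}\ge V$, so the piece has at most one step.

Let $m\ge2$ and use induction. The initial part of the piece, during which some original free member survives, is $(m-1)$-free and obeys the required bound. Discard it. Every free member at a remaining time entered within the piece.

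Define the *cost* $E$ of such a member to be the sum of $\pi_i$ over its entry step and the later steps of the piece that it survives. The costs sum to at most $mV$. Put $V_j=V^{(2/3)^j}$. Call a time *expensive* if, for some $1\le j\le m-2$, the $j$th oldest free member has cost greater than $V_j/9$.

*Expensive times.* The times at which a given member is $j$th oldest form an $(m-j)$-free interval with progress at most $E$. If $E>V_j/9$, their number is
$$\tilde O(E^{1-\gamma_{m-j}})\le\tilde O(EV_j^{-\gamma_{m-j}})=\tilde O(EV^{-\gamma_m}).$$
Summing over the members and over $j$ gives $\tilde O(V^{1-\gamma_m})$ expensive times.

*Multipliers at the other times.* Let $U_k^j$ be the total multiplier of the free members other than the $j$ oldest. Suppose the $j$th oldest has cost $E$ and entered at step $i$. Since every $\pi$ is at least 1, we have $\sqrt{\pi_i}+\|w_k-w_{i+1}\|\le E$. Thus (2) and (3) give
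$$U_k^{j-1}\le\sqrt E\,(E+2U_k^j).$$
If $U_k^{j-1}\ge V_{j-1}=V_j^{3/2}$ and $E\le V_j/9$, this forces $U_k^j\ge V_j$. At every time that is not expensive, we therefore have
$$U_k^j\ge V_j\qquad(0\le j\le m-2).\tag{4}$$

*Counting the other times.* Let $n=\lceil CL^{m+1}\rceil$ for a large constant $C$, and let $\Lambda^2=V^{\gamma_m}/(4^mn)$. Call a step *large* if $\pi_k>\Lambda^2$. There are $\tilde O(V^{1-\gamma_m})$ large steps. It remains to show that every interval of $n$ steps contains a large step or an expensive time.

Suppose $J$ contains neither. Then $\Lambda\ge1$. For $2\le p\le m$ we have $(3/2)^{p-2}\ge p/2$, so (4) gives
$$U_k^{m-p}\ge(V^{\gamma_m})^{p/2}\ge4^pn\Lambda^p\qquad(k\in J).$$
Let $n_p$ be the greatest number of times in a subinterval of $J$ on which the $m-p$ oldest free members do not change. Such a subinterval is $p$-free. The case $m=1$ gives $n_1=O(L^2)$, and Lemma 3 gives $n_p=O(L)\,n_{p-1}$. Hence $n+1=n_m=O(L^{m+1})$, with a constant independent of $C$. This is a contradiction when $C$ is large. ∎

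**Theorem 5.** *Let $d\ge2$, and let $K\subset\mathbb B$ be compact and convex. For every starting point and every choice of support points:*

1. *if $\delta>0$, GJK finds a separating hyperplane in $\tilde O(\delta^{-\alpha_d})$ iterations;*
2. *for $0<\varepsilon<1$, it reaches $\|v_k\|^2-\delta^2\le\varepsilon$ in $\tilde O(\varepsilon^{-\alpha_d/2})$ iterations.*

*Proof.* Before separation, $g_k\ge1$ and $\|w_k\|^2\le\delta^{-2}$. Proposition 4 with $m=d$ proves part 1.

For part 2, consider the interval on which $\eta/2<\|v_k\|^2-\delta^2\le\eta$, and put $r^2=\delta^2+\eta$. Its progress is at most $\eta/r^4$. Convexity gives $\|v_k\|^2-\delta^2\le2\|v_k\|^2g_k$, so $g_k\ge G:=\eta/(4r^2)$. After (S1), the progress is at most $16/\eta$. Apply Proposition 4, and sum over $\eta=1,\frac12,\frac14,\ldots$ down to $\varepsilon$. ∎

## 5 GJK as a cutting-plane method

To construct slow instances, we use the known duality between corrective Frank–Wolfe methods and limited-memory versions of Kelley's method [12,17].

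Let $n=d-1$ and $W>0$. Consider a finite family of affine functions on $\mathbb R^n$, called *cuts*, and let $h$ be their maximum. A *state* $(t,\theta,B)$ consists of a height $|t|\le1/10$, a point $\theta$, and a set $B$ of cuts equal to $t$ at $\theta$. We require that for every $F\ge W$ there be multipliers $\mu_f>0$ with
$$\sum_{f\in B}\mu_f=F,\qquad\theta+\sum_{f\in B}\mu_f\nabla f=0.\tag{5}$$
The *violation* of the state is $h(\theta)-t$.

A *run* is a finite sequence of states whose last state has violation zero. Every other state $(t,\theta,B)$ and its successor $(t^+,\theta^+,B^+)$ must satisfy:

- **(R1)** the violation is at least $1/2$, and a unique cut $f$ attains $h(\theta)$;
- **(R2)** $f\in B^+\subset B\cup\{f\}$, and all cuts of $B\setminus B^+$ are less than $t^+$ at $\theta^+$.

**Lemma 6.** *Let $K$ be the convex hull of the points $s_f=\big((\frac14-f(0))/\sqrt W,\,-\nabla f\big)$. Once GJK holds the points of the first set $B$ of a run, it follows the run, with*
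$$w=\frac{(\sqrt W,\theta)}{\frac14-t}.$$
*Before the last state, its support points are unique and satisfy $s^Tw<0$. At the last state, $\|w\|=1/\delta$.*

*Proof.* We have
$$s_f^Tw=\frac{\frac14-f(\theta)}{\frac14-t}.\tag{6}$$
Take $F=(W+\|\theta\|^2)/(\frac14-t)$ in (5). Since $f(0)=t-\theta^T\nabla f$ on $B$, we obtain $\sum\mu_fs_f=(\sqrt W,\theta)$.

Thus $w$ is a positive combination of the points of $B$, all of which satisfy $s^Tw=1$. By (R2) and (6), the points just discarded satisfy $s^Tw>1$. These are the optimality conditions for the GJK update, and affine independence identifies the retained set. The remaining claims follow from (6), (R1), and the zero violation at the last state. ∎

## 6 A matching lower bound

We build runs in which two sequences of cuts take turns carrying almost all of the multiplier. Each round raises the height by only $O(1/N)$. In higher dimension, every round also replays an entire run from the dimension below. Such nesting goes back to Klee and Minty [14]. Here it is possible because GJK forgets the points it discards.

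We write $(x,y)$ for the point $(x,y,0,\ldots,0)$.

**Proposition 7.** *Let $n\ge2$ and let $N$ be large. Put $P=N$ if $n=2$, and $P=N^{2/3}$ otherwise. There are $O(N)$ cuts with coefficients $O(1)$, and a run with $W=\Theta(N^3)$, such that:*

- *(a) $\Omega(N^{3-3\gamma_{n+1}})$ states have height $\Omega(1)$ below that of the last state.*
- *(b) Every state has $\|\theta\|=O(N)$, $-5\le\theta_1\le3N$, and $-3P/2\le\theta_2\le3P$. Moreover, $-\theta_2$ is at most $5$ plus the violation.*
- *(c) $h(x,y)\le O(1)$ for $0\le x\le3N$ and $0\le y\le3P$.*
- *(d) The first state has $\theta=(x,0)$ with $|x|\le5$, and $B=\{a,e\}$ with $a=9\theta_1/N$. The cut $a$ is uniquely largest at $(x,y)$ whenever $x\ge7N/4$ and $0\le y\le5P/4$. Whenever $x\le-N/2$, the cut $e$ is uniquely largest at $(x,0)$ and is at least $|x|$ there.*

*Proof for $n=2$.* We use four fixed cuts,
$$p_1=40(1-x),\quad p_2=9(2-x-y/N),\quad q_1=3(1-y),\quad q_2=2-y-x/N.$$
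We also use cuts $a_r\approx9x/N$ and $b_r\approx9y/N$, functions of $x$ alone and of $y$ alone, for $1\le r\le\lfloor cN\rfloor$. Here $c>0$ is a small constant.

Round $r$ consists of the states below. In each, $t$ and $\theta$ solve the equations $f(\theta)=t$ for $f\in B$. Entries are accurate to $O(c)+o(1)$, in units of $N$ for the entries $N$.

| Row | $B$ | $(x,y)$ | Largest cut | Next value |
|---|---|---|---|---|
| 0 | $a_r,b_{r-1},q_2$ | $(-4,2)$ | $p_1=200$ | 54 |
| 1 | $a_r,p_1,q_2$ | $(1,2)$ | $p_2=9$ | 0 |
| 2 | $a_r,p_1,p_2$ | $(1,N)$ | $b_r=9$ | 0 |
| 3 | $a_r,b_r,p_2$ | $(2,0)$ | $q_1=3$ | 2 |
| 4 | $b_r,p_2,q_1$ | $(2,1)$ | $q_2=1$ | 0 |
| 5 | $b_r,q_1,q_2$ | $(N,1)$ | $a_{r+1}=9$ | 0 |

When the largest cut belongs to one of the two sequences, the last column omits the rest of that sequence.

The run begins in row 1 with $a_1=9x/N$, with $q_2$ absent and $y=0$. There the next value is 3. After the final row 5, the last cut $a_r$ enters again. This gives a last state with $B=\{a_r,b_r,q_2\}$ at about $(4,2)$.

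*Choice of the two sequences.* In row 5 we have exactly $x/N=1-2t/3$. Call this number $\xi_{r+1}$, and set $\xi_1=1$. Choose $a_{r+1}$ so that the next row 0 has $x=-4$ exactly, and so that it crosses $a_r$ at $x/N=(\xi_r+\xi_{r+1})/2$.

In row 2 we have exactly $y/N=1-31t/360=:\eta_r$. Choose $b_r$ so that row 3 has $y=0$ exactly. Give $b_1$ slope $9/N$, and let each later $b_r$ cross $b_{r-1}$ at $y/N=(\eta_{r-1}+\eta_r)/2$.

Suppose inductively that heights are small and slopes are near $9/N$. Then a round raises $t$ by about $54/N$ along $a_r$ and $18/N$ along $b_r$. Hence $\xi_r$ and $\eta_r$ strictly decrease.

In the variable $x/N$ or $y/N$, each new cut exceeds its predecessor by $\Theta(1/N)$ near 0 and crosses it near 1. Its slope is therefore smaller, and both coefficients change by $O(1/N)$. The total changes are $O(c)$, which closes the induction.

The positions of the crossings show that $a_r$ is uniquely largest in its sequence at $\xi_r$, and $b_r$ at $\eta_r$. To the right of all crossings the first cut of a sequence is largest, and to the left the last is. Together with the table, this proves (R1) and shows that the last state has violation zero.

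*Discarded cuts.* From row 0 to row 1, $t$ increases and $y$ decreases, so $b_{r-1}$ becomes slack. From row 3 to row 4, $t$ increases and $x$ decreases, so $a_r$ becomes slack. The other cases of (R2) can be read from the table.

*Multipliers.* Write $[f]$ for $\mu_f$ times the leading constant of $f$. For $a_r$ and $b_r$, this constant is the normalized slope, which is near 9. The vector equation in (5) becomes
$$[p_1]+[p_2]+\frac{[q_2]}N=x+\frac{[a]}N,\qquad [q_1]+[q_2]+\frac{[p_2]}N=y+\frac{[b]}N.$$
In rows 1–3, put $[a]=H$ and $X=x+H/N$. The solutions are

- row 1: $[q_2]=y$ and $[p_1]=X-y/N$;
- row 2: $[p_2]=Ny$ and $[p_1]=X-Ny$;
- row 3: $[p_2]=X$ and $[b]=X-Ny$.

The other states are symmetric, with $[b]=H$. All multipliers of cuts in $B$ are positive for $H\ge2N^3$. Their sum is continuous and unbounded in $H$, and is $O(N^3)$ at $H=2N^3$. Thus (5) holds for every $F\ge W$, with $W=\Theta(N^3)$.

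The first half of the rounds gives (a). Properties (b)–(d) follow from the formulas, with $a=a_1$ and $e=p_1$. ∎

*Proof for $n\ge3$.* Write $\theta=(x,\theta')$ with $\theta'=(y,z,\ldots)$. On $\theta'$, take the construction in dimension $n-1$ with parameter $P=N^{2/3}$, and call it the *inner run*. Let $Q\in\{P,P^{2/3}\}$ be its second scale, and let $a',e'$ be its first two cuts. Put $\zeta=PQ/N$. Then $\zeta\to\infty$ and $\zeta/Q\to0$.

Choose a large constant $\sigma$, depending on the constant in the inner property (c). For each inner cut $f$, include the lifted cut
$$\hat f=100f(\theta')-\sigma x.$$
Include sequences $a_r\approx9x/N$ and $b_r\approx9y/P$ for $r\le\lfloor cN\rfloor$, and nine fixed cuts:
$$\begin{aligned}
e_1&=1000\sigma(-3-x),&p_1&=40(1-x),&q_0&=4(1-y+z/Q),\\
e_2&=100\sigma(-2-x-z/Q),&p_2&=9(2-x-y/P),&q_1&=3(1-z/\zeta),\\
e_3&=10\sigma(-1-x-y/P),&p_3&=4(3-x-z/Q),&q_2&=2-z/\zeta-x/N.
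\end{aligned}$$
The cuts $e_i$ restart the inner run. The cuts $p_i$ prepare the transfer of the multiplier to $b_r$. The cuts $q_i$ complete that transfer and move $x$ out to where $a_{r+1}$ enters.

Round $r$ is given below. Coordinates that occur in no cut of $B$ are zero. Entries are accurate to $O(c+1/\sigma)+o(1)$, in the displayed units $N,P,Q,\zeta,\sigma$.

| Row | $B$ | $(x,y,z)$ | Largest cut | Next value |
|---|---|---|---|---|
| 0 | $a_r,b_{r-1},q_0,q_2$ | $(-4,1,2\zeta)$ | $e_1=1000\sigma$ | $200\sigma$ |
| 1 | $a_r,e_1,q_0,q_2$ | $(-3,1,2\zeta)$ | $e_2=100\sigma$ | $20\sigma$ |
| 2 | $a_r,e_1,e_2,q_0$ | $(-3,2,Q)$ | $e_3=20\sigma$ | $\le4\sigma$ |
| 3 | $a_r,e_1,e_2,e_3$ | $(-3,2P,Q)$ | $\hat a'$ | see below |
| 4 | $a_r,e_3,\hat a'$ | $(0,-P,0)$ | $\hat e'$ | see below |
| 5 | $a_r$ and the lifted inner sets | $(0,\theta')$ | inner cuts, then $p_1$ | see below |
| 6 | $a_r,p_1$ | $(1,0,0)$ | $p_2=9$ | 8 |
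| 7 | $a_r,p_1,p_2$ | $(1,P,0)$ | $b_r=9$ | 8 |
| 8 | $a_r,b_r,p_2$ | $(2,1,0)$ | $p_3=4$ | 3 |
| 9 | $a_r,b_r,p_2,p_3$ | $(2,1,Q)$ | $q_0=4$ | 0 |
| 10 | $a_r,b_r,p_3,q_0$ | $(3,1,0)$ | $q_1=3$ | 2 |
| 11 | $b_r,p_3,q_0,q_1$ | $(3,1,\zeta)$ | $q_2=1$ | 0 |
| 12 | $b_r,q_0,q_1,q_2$ | $(N,1,\zeta)$ | $a_{r+1}=9$ | 0 |

The run begins in row 1 with $a_1=9x/N$. In the first round, $q_0$ and $q_2$ are absent from rows 1 and 2. After the final row 12, the last $a_r$ enters again. This gives a last state with $B=\{a_r,b_r,q_0,q_2\}$ at about $(5,1,2\zeta)$.

*Choice of the two sequences.* The entry positions are again $x/N=1-2t/3$ in row 12 and $y/P=1-31t/360$ in row 7. Place the crossings as before, and give $b_1$ slope $9/P$. Choose $a_{r+1}$ so that row 0 has $x=-4$ exactly, and $b_r$ so that row 10 has $z=0$ exactly.

Rows 8 and 9 have heights within $O(1/N)$ of the height $t_{10}$ of row 10. Their values of $y$ therefore differ from that of row 10 by $O(P/N)=o(1)$, as the table asserts.

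While $b_r$ and $q_0$ are both in $B$, we have
$$t-t_{10}=\frac{\varphi}{1+\varphi/(4P)}\cdot\frac{z}{\zeta N},\tag{7}$$
where $\varphi/P$ is the slope of $b_r$. A round thus raises $t$ by about $63/N$ along $a_r$ and $18/N$ along $b_r$. The induction used for $n=2$ applies and gives the same conclusions about both sequences.

*Largest cuts.* Outside rows 4 and 5, the inner property (c) gives $\hat f\le O(1)-\sigma x$. Substitution now verifies rows 0–2 and 6–12, and the zero violation of the last state.

In row 3, the inner property (d) makes $\hat a'$ the unique largest lifted cut. It exceeds $2\sigma$, while all unlifted cuts are below 200.

In row 4, the same property makes $\hat e'$ the unique largest lifted cut. It is at least $100|y|-O(1)$, while all unlifted cuts are at most $4|y|+O(1)$.

In row 5, an inner state $(t',\theta',B')$ determines $t$ and $x$ through $t=a_r(x)$ and $\sigma x=100t'-t$. Consequently
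$$\hat f-t=100\big(f(\theta')-t'\big),\tag{8}$$
so the lifted cuts compare exactly as in the inner run.

Let $\nu$ be the inner violation. By the inner property (b), the cuts $e_i$ are negative, $q_1$ and $q_2$ are at most $4+\nu$, and $p_1\approx40$. All other unlifted cuts are below 37. Before the last inner state we have $\nu\ge1/2$, so the lifted cut of value $t+100\nu$ is largest. At the last inner state $\nu=0$, and $p_1$ is largest. This proves (R1).

*Discarded cuts.* From row 0 to row 1, $t$ and $x$ increase. Hence $z$ and $y$ decrease, and $b_{r-1}$ becomes slack. From row 10 to row 11, $z$ increases, and so does $t$ by (7). Hence $x$ decreases, and $a_r$ becomes slack.

Within row 5, (R2) follows from (8). In row 6, all lifted cuts are below $-1$. The other cases follow by substitution.

*Multipliers.* Outside rows 4 and 5, the vector equation in (5) reads
$$\begin{aligned}
\textstyle\sum_i[e_i]+\sum_i[p_i]+[q_2]/N&=x+[a]/N,\\
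([e_3]+[p_2])/P+[q_0]&=y+[b]/P,\\
([e_2]+[p_3])/Q+([q_1]+[q_2])/\zeta&=z+[q_0]/Q.
\end{aligned}$$
In rows 1–10, put $[a]=H$ and $X=x+H/N$. In the other states, put $[b]=H$, so that $[q_0]=y+H/P$, and let $Z=\zeta(z+[q_0]/Q)\ge H/N$. The solutions of the vector equation, including those for rows 4 and 5, are as follows.

| Row | Remaining multipliers |
|---|---|
| 1 | $[q_0]=y,\ [q_2]=\zeta(z+y/Q),\ [e_1]=X-[q_2]/N$ |
| 2 | $[q_0]=y,\ [e_2]=Qz+y,\ [e_1]=X-[e_2]$ |
| 3 | $[e_3]=Py,\ [e_2]=Qz,\ [e_1]=X-Py-Qz$ |
| 4 | $\mu_{\hat a'}=(X-Py)/(\sigma+900),\ [e_3]=Py+900\mu_{\hat a'}$ |
| 5 | the inner multipliers with sum $100X/\sigma$, divided by 100 |
| 6 | $[p_1]=X$ |
| 7 | $[p_2]=Py,\ [p_1]=X-Py$ |
| 8 | $[p_2]=X,\ [b]=X-Py$ |
| 9 | $[p_3]=Qz,\ [p_2]=X-Qz,\ [b]=X-Qz-Py$ |
| 10 | $[p_3]=[q_0]=X,\ [b]=P(X-y)$ |
| 11 | $[p_3]=x,\ [q_1]=Z-\zeta x/Q$ |
| 12 | $[q_2]=Nx,\ [q_1]=Z-Nx$ |
| 0, last | $[q_2]=Z,\ [a]=Z-Nx$ |

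Take $H\ge CN^3$ for a large constant $C$. Then $X$ and $Z$ are at least $CN^2/2$, whereas $|Py|$ and $|Qz|$ are $O(N^{4/3})$ and $|Nx|\le2N^2$. Thus all multipliers of cuts in $B$ are positive outside row 5. The inner multipliers needed in row 5 exist because $100X/\sigma$ exceeds the inner threshold $O(P^3)=O(N^2)$. Varying $H$ as before proves (5), with $W=\Theta(N^3)$.

Each round contains the whole inner run. The first half of the rounds therefore contains
$$\Omega(N\cdot P^{3-3\gamma_n})=\Omega(N^{3-3\gamma_{n+1}})$$
states, which proves (a). Property (b) follows from the table and the inner property (b), since the violation in row 4 exceeds $|y|$. Properties (c) and (d) follow from the formulas and the inner property (c), with $a=a_1$ and $e=e_1$. ∎

It remains to turn these runs into instances of ellipsoid separation.

**Theorem 8.** *Let $d\ge3$. For every large $N$ there are two collections of balls in $\mathbb R^d$ satisfying (A), with $O(N)$ balls in all and $\delta=\Theta(N^{-3/2})$, and a starting point, such that the first $\Omega(\delta^{-\alpha_d})$ GJK iterates satisfy*
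$$v_k^Ts_k<0\qquad\text{and}\qquad\|v_k\|^2-\delta^2=\Omega(\delta^2).$$
*Hence both exponents in Theorem 5 are exact.*

*Proof.* Apply Lemma 6 to the run of Proposition 7 with $n=d-1$, and start from $v_0=s_a$. This vector is a positive multiple of $(\sqrt W,\theta)$ with $\theta=(-36W/N,0)$. By (d), the unique support point is $s_e$, and $v_0^Ts_e<0$. GJK therefore reaches the first state after one step, and then follows the run.

At each state,
$$\|v\|^2=\frac{(\frac14-t)^2}{W+\|\theta\|^2},\qquad\|\theta\|^2=O(N^2)=o(W).$$
The last state gives $\delta=\Theta(N^{-3/2})$. By (a), both asserted relations hold for $\Omega(N^{3-3\gamma_d})=\Omega(\delta^{-\alpha_d})$ iterates.

Now let the first collection consist of balls of radius $\rho$ about the points $s_f$. Let the second be the ball of radius $\rho$ about the origin. At each of the finitely many steps above, the support vertex is unique, the retained points are affinely independent with positive multipliers, and the discarded points are strictly slack. By continuity, the same balls are selected and discarded for all small $\rho>0$, and the iterates converge to those above as $\rho\to0$.

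Finally, $\max_f\|s_f\|=\Theta(1)$, so scaling to meet (A) changes only the constants. Taking $\varepsilon$ to be a small multiple of $\delta^2$ gives the lower bound for part 2 of Theorem 5. ∎

## AI Declaration

This paper and its proofs were produced by an AI system. The constructions have not been tested numerically.
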